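# Exact Two-Segment Separable Programming in a Nearly Optimal Number of Subproblems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A method is described for the exact minimization of a separable, convex, piecewise-linear function of $n\ge2$ bounded variables over a closed convex set. The set is accessed only through an exact solver for subproblems with bounds and at most two linear segments per variable. If variable $i$ has breakpoint set $T_i$ and $L=\sum_i\log_2|T_i|$, the method needs $O(L\log n)$ subproblems, whatever the convex set, the function values and the spacing of the breakpoints. In this model of access the bound is optimal to within a factor $O(\log n)$: with breakpoints $0,1,\dots,N$, for $n\ge3$ and $N$ large, even a randomized method needs $\Omega(L)$ subproblems. If every subproblem must interpolate the objective at breakpoints, as in Meyer's finite algorithms, $O(nL\log n)$ subproblems suffice.

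## 1. Introduction

Meyer [8] treats separable convex programs by solving exactly the problem

$$\min_x\ f(x)=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad x\in S=C\cap[\ell,u].\tag{1.1}$$

Here $C$ is closed and convex. Each $f_i$ is convex, and is affine between consecutive points of a finite set $T_i$ with least element $\ell_i$ and greatest element $u_i>\ell_i$. (In [8], $f_i$ is the interpolant on $T_i$ of a given convex function and is written $f_i^T$.) We assume $S\ne\emptyset$ and $n\ge2$, and put

$$L=\sum_{i=1}^n\log_2|T_i|\ \ge\ n.$$

A *two-segment subproblem* asks for a minimizer of $\sum_i g_i(x_i)$ over $C\cap B$, where $B\subseteq[\ell,u]$ is a box and each $g_i$ is convex with at most two linear pieces. The solver returns some exact minimizer, without dual variables, or reports infeasibility. We call it a *secant subproblem* if each $g_i$ interpolates $f_i$ at two or three points of $T_i$, the outer two being the ends of $B_i$.

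The main theorem of [8], Theorem 4.2, states that finitely many secant subproblems solve (1.1). Its proof excludes repeated subproblems, so the count it yields is exponential in $L$. We prove the following.

1. Problem (1.1) can be solved exactly with $O(L\log n)$ two-segment subproblems (Theorem 4.1). The remaining work is polynomial in $L$ in real arithmetic.
2. It can be solved exactly with $O(nL\log n)$ secant subproblems (Theorem 4.2).
3. For $T_i=\{0,\dots,N\}$, $n\ge3$ and large $N$, a method that sees $C$ only through subproblems needs $\Omega(L)$ of them. This remains true with any fixed number of segments per variable (Theorem 5.1).

Unlike the algorithms of [8], ours may pose infeasible subproblems.

Meyer [9] and Kao and Meyer [5] developed local secant methods further and proved convergence. Polynomial bounds came with structure in $C$. Minoux [10] treated networks, and Karzanov and McCormick [6] treated unimodular spaces. Hochbaum and Shanthikumar [4] treated linear constraints with logarithmically many linear programs, in which the number of segments per variable is proportional to $n$ times the largest subdeterminant. Chubanov [1] gave a method for arbitrary linear constraints that is polynomial in the input size and the number of digits of accuracy. Dong et al. [3] obtained a nearly linear bound, with a factor $\log(1/\varepsilon)$, for a different resource, subgradient evaluations. These bounds either concern approximate solutions or rely on the arithmetic structure of a polyhedron. We know of no earlier bound polynomial in $L$ alone for the exact solution of (1.1) by two-segment subproblems over a general convex set. No improvement is claimed over the special methods for totally unimodular constraints.

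Several ingredients are familiar. The localization in Lemma 2.1 is a standard use of $\varepsilon$-subgradients [12], and choosing ranges from an error level is in the spirit of [1, 9]. The principle that a polynomial reduction of the error reveals part of the optimal solution goes back to Tardos [13]; Végh [14] applies it to convex flows. Our doubling of weights follows Littlestone [7] and Clarkson [2]. The lower bound hides information in nested regions, in the manner of Nemirovsky and Yudin [11].

Section 2 gives the error analysis. Section 3 describes a procedure that reduces the error by a polynomial factor at an amortized cost of $O(\log n)$ subproblems. Section 4 shows that $O(L)$ well-placed calls to it give an exact solution. The lower bound is in Section 5, computational aspects in Section 6, and conclusions in Section 7. The one-dimensional constructions are in the appendices.

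## 2. Approximations and Error Analysis

Fix an optimal solution $x^*$ of (1.1). Put $v^*=f(x^*)$ and $\operatorname{gap}(x)=f(x)-v^*$. We maintain a box $D\subseteq[\ell,u]$ containing $x^*$. In Sections 2–4, *feasible* means belonging to $S\cap D$, and the box of every subproblem is intersected with $D$. The length of an interval $I$ is $|I|$.

A *segment* of variable $i$ is a closed interval $\sigma$ between consecutive points of $T_i$. Its *defect* $d_\sigma$ is $f_i$ minus the affine function agreeing with $f_i$ on $\sigma$. The defect is convex and nonnegative. For $t\in[\ell_i,u_i]$ and $\delta\ge0$ let

$$K_i(t,\delta)=\bigcup\{\sigma: d_\sigma(t)\le\delta\}.$$

The number $d_\sigma(t)$ vanishes if $t\in\sigma$, and does not decrease as $\sigma$ moves away from $t$. Hence $K_i(t,\delta)$ is an interval containing $t$.

For $x\in[\ell,u]$, let $P(x,\delta)$ be the subproblem with box $\prod_iK_i(x_i,\delta)$ in which $g_i$ interpolates $f_i$ at $x_i$ and at the ends of $K_i(x_i,\delta)$.

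**Lemma 2.1:** In $P(x,\delta)$ we have $f_i\le g_i\le f_i+\delta$ on $K_i(x_i,\delta)$. If $x$ is feasible and $\operatorname{gap}(x)\le\delta$, then $x_i^*\in K_i(x_i,\delta)$ for all $i$.

*Proof:* Let $e\ne x_i$ be an end of $K_i(x_i,\delta)$, and let $\sigma$ be the segment of that interval ending at $e$. Between $x_i$ and $e$, the function $g_i-f_i+d_\sigma$ is affine, with end values $d_\sigma(x_i)\le\delta$ and $0$. So $g_i\le f_i+\delta$. Convexity gives $g_i\ge f_i$.

For the second claim, choose for each $i$ a segment that contains $x_i^*$ and, if $x_i\ne x_i^*$, extends from $x_i^*$ toward $x_i$. Let $r_i$ be its defect, $\lambda_i=f_i-r_i$, and $\lambda=\sum_i\lambda_i$. The affine function $\lambda$ agrees with $f$ on an initial part of the path from $x^*$ to $x$. Optimality of $x^*$ therefore gives

$$\lambda(x)\ge\lambda(x^*)=v^*,\qquad \sum_i r_i(x_i)\le\operatorname{gap}(x).\tag{2.1}$$

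Thus each chosen segment lies in $K_i(x_i,\delta)$. ∎

A single subproblem suffices to test a proposed bound on the gap.

**Lemma 2.2:** Let $x$ be feasible, let $\delta\ge0$, and let $\gamma$ be $f(x)$ minus the optimal value of $P(x,\delta)$. Then $\gamma\le\operatorname{gap}(x)$. If $\gamma\le\delta/2$, then $\operatorname{gap}(x)\le2n\delta$.

*Proof:* The first claim follows from $g_i\ge f_i$. Suppose $\operatorname{gap}(x)>2n\delta$. Let $z=x+\tau(x^*-x)$, where $\tau\le1$ is the largest value for which $z$ lies in the box. Then

$$g_i(z_i)\le(1-\tau)f_i(x_i)+\tau\bigl(f_i(x_i^*)+\delta\bigr).\tag{2.2}$$

If $x_i^*\in K_i(x_i,\delta)$, this follows from Lemma 2.1 and convexity of $g_i$. Otherwise it holds because the relevant piece of $g_i$ lies below the chord of $f_i$ from $x_i$ to $x_i^*$. Summing gives

$$\gamma\ge\tau\bigl(\operatorname{gap}(x)-n\delta\bigr).\tag{2.3}$$

If $\tau=1$, then $\gamma>\delta/2$.

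If $\tau<1$, some $z_j$ is an end of $K_j(x_j,\delta)$ with $x_j^*$ beyond it, say $x_j\le z_j<x_j^*$. Let $\sigma$ be the segment beginning at $z_j$, and let $s$ be the slope of $f_j$ on $\sigma$. The slope of $\lambda_j$ is at least $s$, so

$$r_j(x_j)-r_j(z_j)\ge f_j(x_j)-f_j(z_j)+s(z_j-x_j)=d_\sigma(x_j)>\delta.$$

Also $(g_j-\lambda_j)(z_j)=r_j(z_j)$. For $i\ne j$, (2.2) gives $(g_i-\lambda_i)(z_i)\le r_i(x_i)+\tau\delta$. By (2.1), $\lambda(z)\le\lambda(x)$. Hence $\gamma>\delta-\tau n\delta$, and adding (2.3) gives $2\gamma>\delta$. ∎

The next subproblem rewards movement away from prescribed segments.

**Lemma 2.3:** Let $x$ be feasible with $\operatorname{gap}(x)\le\Delta$. For $i$ in a set $A$, let $\varphi_i$ be the defect of some segment. In $P(x,\Delta)$ replace $g_i$, for $i\in A$, by

$$(1-1/n)\,g_i+(f_i-\varphi_i)/n.$$

Let $y$ solve this two-segment subproblem, and put $G=f(y)-f(x)+\Delta$. Then $G\ge\operatorname{gap}(y)$. If $\varphi_i(y_i)\le G$ for all $i\in A$, then $\varphi_i(x_i^*)\le2n^2\Delta$ for all $i\in A$.

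*Proof:* Clearly $\operatorname{gap}(y)\le G\le\operatorname{gap}(y)+\Delta$. Put $\Phi=\sum_{i\in A}\varphi_i$. By Lemma 2.1, the box contains $x^*$ and the objective lies between $f-\Phi/n$ and $f-\Phi/n+n\Delta$. Comparing $y$ with $x^*$ gives

$$\Phi(x^*)/n\le n\Delta+\Phi(y)/n-\operatorname{gap}(y)\le n\Delta+G-\operatorname{gap}(y)\le(n+1)\Delta.\qquad∎$$

Now let $F=\sum_iF_i$ be convex and piecewise-linear on $D$. A *knot* of $F_i$ is an interior point of $D_i$ at which the slope changes. Call $F_i$ *$\delta$-sharp* if, at every knot, the increase in slope times the length of the shorter adjacent piece is at least $\delta>0$.

The *descent* for $F$ with parameter $\delta$ starts at a feasible $x$ and repeats the following step. Restrict each $F_i$ to the two pieces adjacent to a knot nearest $x_i$, or to all of $D_i$ if there is no knot. Solve this subproblem and move to its solution. Stop after the first step that decreases $F$ by less than $\delta/2$.

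**Lemma 2.4:** If every $F_i$ is $\delta$-sharp, the descent from $x$ ends at a minimizer of $F$ on $S\cap D$. It uses at most $1+2(F(x)-\min F)/\delta$ subproblems.

*Proof:* The count is immediate. Let $x^\circ$ be a minimizer and consider a step from $x$. If the box contains $x^\circ$, the step reaches a minimizer.

Otherwise the path $x+\tau(x^\circ-x)$ leaves the box at some $\tau_0<1$, by crossing a knot $e$ of some $F_j$. Let $s$ be the increase in slope at $e$. The function $F(x+\tau(x^\circ-x))$ is convex and nonincreasing on $[0,1]$, and its slope increases at $\tau_0$ by at least $s|x_j^\circ-x_j|$. It therefore falls by at least $s|e-x_j|$ on $[0,\tau_0]$. Because a nearest knot was chosen, $|e-x_j|$ is at least half the length of a piece adjacent to $e$. So this step gains at least $\delta/2$ and is not the last. ∎

## 3. The Refinement Procedure

If $f$ is approximated to within $\delta$ in each variable, Lemma 2.4 allows about $n$ subproblems for each halving of $\delta$. To do better we use approximations whose error *at $x^*$* is usually far below $\delta$. The next two lemmas are proved in the appendices.

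**Lemma 3.1:** Let $\varphi$ be convex and piecewise-linear on a compact interval $D_i$, with $0\le\varphi\le\Lambda$, and let $\theta>0$. Let the *anchor* $Z$ and its value $\kappa$ be either

- a point $z\in D_i$, with $\kappa=\varphi(z)$; or
- the interval $\{t\in D_i:\varphi(t)\le\theta\}$, assumed longer than $|D_i|/2$, with $\kappa=\theta$.

Then there are convex piecewise-linear functions $M_\delta$ on $D_i$, for $\delta\ge\theta$, such that:

(a) $\varphi\le M_\delta\le\varphi+2\delta$, and $M_\delta=\kappa$ on $Z$;

(b) $M_\delta$ is $\delta$-sharp;

(c) $M_\delta\le M_{2\delta}$;

(d) $M_\delta$ has $O(1+\Lambda/\delta)$ pieces, and at most one on each side of $Z$ if $\delta>\Lambda$.

For a closed interval $I$ and $z\in I$, let $\psi_{I,z}$ equal $0$ at $z$, equal $1$ at each end of $I$ other than $z$, and be affine in between. This function is convex.

**Lemma 3.2:** Every closed interval $I\subseteq[\ell_i,u_i]$ can be assigned a *center* $z(I)\in I$, depending only on $I$, $T_i$ and $n$, with the following property. If $I_1\supseteq\dots\supseteq I_m$, $|I_{j+1}|\le|I_j|/2$, and $t\in T_i\cap I_m$, then

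$$\sum_{j=1}^m\psi_{I_j,z(I_j)}(t)=O(\log|T_i|+m/n).$$

From one call to the next, the procedure retains the box $D$ and intervals $J_i\ni x_i^*$ with ends in $T_i$. Initially $D_i=J_i=[\ell_i,u_i]$. Index $i$ is *open* if $J_i$ is not a point. In that case $\sigma_i$ denotes a median segment of $J_i$, kept until $J_i$ changes, and $\varphi_i=d_{\sigma_i}$.

Suppose that $y$ is feasible, $G\ge\operatorname{gap}(y)$, and $\varphi_i(y_i)>G$ for an open $i$. The interval $K_i(y_i,G)$ contains $y_i$ and $x_i^*$ but misses the interior of $\sigma_i$. We may therefore replace $J_i$ by the component of $J_i\setminus\operatorname{int}\sigma_i$ on the side of $y_i$. We call this a *cut by $(y,G)$*. A cut at least halves the number of segments in $J_i$, so index $i$ is cut at most $\log_2|T_i|+1$ times.

Put $R=8n^5$.

**Algorithm 1** (Input: a feasible $x$ and $\Delta>0$ with $\operatorname{gap}(x)\le\Delta$)

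**Step 1:** Make cuts by $(x,\Delta)$ as long as possible. Solve the subproblem of Lemma 2.3, with $A$ the set of open indices. If a cut by $(y,G)$ is possible, make it and repeat Step 1.

**Step 2:** Put $\Lambda=2n^2\Delta$. For open $i$, replace $D_i$ by $\{t\in D_i:\varphi_i(t)\le\Lambda\}$. For other $i$ the value $x_i^*$ is known. Replace $D_i$ by the interval between $x_i$ and $x_i^*$, and let $\varphi_i$ be the function $r_i$ of (2.1).

**Step 3:** Put $\theta=\Delta/(4n^2R)$ and $I_i=\{t\in D_i:\varphi_i(t)\le\theta\}$. Choose the anchor of index $i$ by the first rule that applies.

- (i) If $i$ is not open, take $x_i^*$.
- (ii) If $I_i$ is empty, take $x_i$.
- (iii) If $|I_i|>|D_i|/2$, take $I_i$.
- (iv) If $\varphi_i<\theta$ at an end of $I_i$, take such an end.
- (v) Otherwise take the center of $I_i$.

**Step 4:** For $k=0,1,\dots$, put $\delta_k=2^{1-k}\Lambda$ and $F_i^k=f_i-\varphi_i+M_{\delta_k}$, where $M_{\delta_k}$ is built from $\varphi_i$ and its anchor. Replace $x$ by the result of the descent for $F^k$ with parameter $\delta_k$. Return $x$ after the first $k$ with $2n\delta_k\le\Delta/R$.

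**Theorem 3.3:** Algorithm 1 returns a feasible point with gap at most $\Delta/R$. If it is called $m$ times, with inputs satisfying $\Delta_{j+1}\le\Delta_j/R$, the calls use $O((m+L)\log n)$ subproblems in all.

*Proof:* By Step 1 and Lemma 2.3, Step 2 keeps $x$ and $x^*$ in $D$. It also ensures $0\le\varphi_i\le\Lambda$ on $D_i$; for indices that are not open this follows from (2.1). Step 4 uses $O(\log n)$ values of $k$, all with $\delta_k\ge n\theta$. By Lemmas 2.4 and 3.1, the output satisfies

$$f(x)\le F^k(x)\le F^k(x^*)\le v^*+2n\delta_k.$$

This proves the first claim.

Each subproblem of Step 1, except the last in a call, produces a cut. Step 1 therefore uses at most $m+L+n$ subproblems in total.

*The cost of Step 4 in one call.* By Lemma 3.1(d), each $F_i^0$ has at most two pieces, or has three with the middle one longer than $|D_i|/2$. In the latter case $x_i$ is at distance at least $|D_i|/4$ from the omitted piece. Hence, for a minimizer $x^\circ$ of $F^0$, the box of each descent step contains $x+(x^\circ-x)/4$. Each step thus multiplies $F^0(x)-\min F^0$ by at most $3/4$. This difference starts at no more than $\Delta+2n\delta_0\le3n\delta_0$, so the first descent uses $O(\log n)$ subproblems.

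Define

$$\varepsilon_i=\max_k\frac{F_i^k(x_i^*)-f_i(x_i^*)}{\delta_k}\le2.$$

At the start of descent $k\ge1$, Lemma 3.1(c) gives

$$F^k(x)\le F^{k-1}(x)\le F^{k-1}(x^*)\le v^*+2\delta_k\sum_i\varepsilon_i.$$

Since $\min F^k\ge v^*$, this descent uses at most $1+4\sum_i\varepsilon_i$ subproblems. So Step 4 costs $O((1+\sum_i\varepsilon_i)\log n)$, and it remains to show, for each $i$, that

$$\sum_{\text{calls}}\varepsilon_i=O(\log|T_i|+m/n).\tag{3.1}$$

*Reduction to nested intervals.* Fix $i$. Under rule (i), $\varepsilon_i=0$. Divide the other calls into *periods*, the maximal runs of calls having the same $\sigma_i$ in Step 2. There are $O(\log|T_i|)$ periods, so we may discard the last two calls of each.

Consider a remaining call $j$, with its values of $\theta$ and $I_i$. In call $j+2$ the value of $\Lambda$ is at most $2n^2\Delta_j/R^2=\theta/n$. Consequently

$$\varphi_i(x_i^*)\le\theta/n,\qquad\text{and } D_i\subseteq I_i\text{ from Step 2 of call }j+2\text{ onward}.\tag{3.2}$$

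In particular $x_i^*\in I_i$, which excludes rule (ii). Under rule (iii), $\varepsilon_i\le1/n$.

Under rules (iv) and (v), let $z$ be the anchor and $\psi=\psi_{I_i,z}$. We have $M_\delta(z)\le\theta$, and $M_\delta\le\theta+2\delta$ at the ends of $I_i$. Convexity gives

$$\varepsilon_i\le1/n+2\psi(x_i^*).$$

In these calls $|I_i|\le|D_i|/2$. Treat even and odd $j$ separately. By (3.2), within each class the intervals $I_i$ are nested and their lengths at least halve, even across periods. We bound the sum of $\psi(x_i^*)$ over one class.

*Rule (iv).* Since $\varphi_i(z)<\theta$, the point $z$ is an end of $D_i$. Any end created by Step 2 during the current period has $\varphi_i$ equal to the current or an earlier $\Lambda$, which exceeds $\theta$. So $z$ is one of the two ends that $D_i$ had before the period. For each of these two points, the values $\psi(x_i^*)=|x_i^*-z|/|I_i|$ are at most $1$ and, if nonzero, at least double from one use to the next. Each period therefore contributes at most $4$.

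*Rule (v).* Here $\varphi_i=\theta$ at both ends of $I_i$, and $\varphi_i(x_i^*)<\theta$. By convexity, $I_i$ contains every point of $[\ell_i,u_i]$ at which $\varphi_i\le\theta$. Fix one segment containing $x_i^*$, and in each call name its ends $t,t'$ so that $\varphi_i(t)\le\varphi_i(t')$. Then $t\in I_i$.

If $t'\in I_i$, then $\psi(x_i^*)\le\psi(t)+\psi(t')$. Otherwise $x_i^*=(1-\tau)t+\tau e$ for an end $e$ of $I_i$ in that segment. As $\varphi_i$ is affine and nonnegative there, (3.2) gives $\tau\le1/n$, and so $\psi(x_i^*)\le\psi(t)+1/n$.

Apply Lemma 3.2 to each end of the fixed segment, using the calls whose interval contains that end. The total is $O(\log|T_i|+m/n)$, which proves (3.1). ∎

## 4. The General Algorithm

Repeated calls to Algorithm 1 need not reach an exact solution. The main algorithm uses weights to choose the error levels at which a call is useful, and skips the rest.

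The *cells* of variable $i$ are the points of $T_i$ and the interiors of its segments, in their natural order. Each cell has a nonnegative weight, and $W_i$ is their total.

A *trimming* is a choice of nonnegative integers $a_i,b_i$ with $\sum_i(a_i+b_i)\le4n$. For each $i$ it deletes the longest initial run of cells of weight at most $a_iW_i/(16n)$ and the longest final run of weight at most $b_iW_i/(16n)$. Let $X_i$ be the union of the cells that remain. The deleted fractions of weight, summed over all $i$, total at most $1/4$.

**Algorithm 2** (General breakpoints)

**Step 0:** Give every cell weight $1$. Set $\Delta=\infty$, and initialize $D$ and the $J_i$.

**Step 1:** Find the least $\eta\ge0$ for which some trimming and some $t\in[\ell,u]$ satisfy $X_i\subseteq K_i(t_i,\eta)$ for all $i$. Fix such a trimming and $t$.

**Step 2:** Solve $P(t,\eta)$. If it is infeasible, go to Step 3. Otherwise let $y$ be its solution, and solve $P(y,2n\eta)$. If the optimal value is at least $f(y)-n\eta$, go to Step 4.

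**Step 3:** For every $i$, double the weights of the cells outside $X_i$. Return to Step 1.

**Step 4:** If $\eta=0$, terminate with $y$. If $4n^2\eta<\Delta$, set $(x,\Delta)=(y,4n^2\eta)$. Call Algorithm 1 on $(x,\Delta)$, and then divide $\Delta$ by $R$.

**Step 5:** For every $i$, set to zero the weights of the cells outside $K_i(x_i,\Delta)$. Return to Step 1.

The minimum in Step 1 exists because there are finitely many trimmings and the defects are continuous on compact intervals.

**Theorem 4.1:** For every closed convex $C$ with $S\neq\emptyset$ and all finite breakpoint sets $T_i$, Algorithm 2 terminates with an optimal solution of (1.1) after $O(L\log n)$ two-segment subproblems. The implied constant is absolute.

*Proof:* If Step 4 is reached, Lemma 2.2 gives $\operatorname{gap}(y)\le4n^2\eta$. Hence the output is optimal, and Algorithm 1 always receives valid input. By Lemma 2.1, Step 5 never alters the weight $w_i^*$ of the cell containing $x_i^*$. The quantity

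$$\Pi=\sum_i\ln(W_i/w_i^*)$$

is therefore finite and nonnegative. Initially $\Pi\le\sum_i\ln(2|T_i|)\le2L$. We show that each return to Step 1 lowers $\Pi$ by at least $1/8$.

If $x_i^*\in X_i$ for all $i$, then $P(t,\eta)$ is feasible and Lemma 2.1 gives $\operatorname{gap}(y)\le n\eta$. By Lemma 2.2, Step 2 then leads to Step 4. So whenever Step 3 is executed, some $w_i^*$ doubles. Meanwhile $\sum_i\ln W_i$ grows by at most $1/4$. Thus $\Pi$ falls by at least $\ln2-1/4>1/8$.

At Step 5 we have $\Delta\le4n^2\eta/R<\eta$. Let $\alpha_i$ and $\beta_i$ be the fractions of $W_i$ to the left and right of $K_i(x_i,\Delta)$. Suppose $\sum_i(\alpha_i+\beta_i)\le1/8$. Then $a_i=\lceil16n\alpha_i\rceil$ and $b_i=\lceil16n\beta_i\rceil$ define a trimming with $X_i\subseteq K_i(x_i,\Delta)$, contrary to the minimality of $\eta$. So the sum exceeds $1/8$, and Step 5 lowers $\Pi$ by at least that sum.

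There are thus at most $16L+1$ iterations. Each uses at most two subproblems and one call to Algorithm 1. The inputs $\Delta$ of successive calls decrease by a factor of at least $R$, so Theorem 3.3 completes the proof. ∎

The same weights give a polynomial bound for the interpolating subproblems of [8].

**Theorem 4.2:** Under the same assumptions, (1.1) can be solved exactly with $O(nL\log n)$ secant subproblems.

*Proof:* Keep $D=[\ell,u]$, and replace Steps 2 and 4 as follows.

Let $t_i'$ be a point of $T_i$ nearest $t_i$. Every defect is affine and nonnegative on a segment containing $t_i$ and $t_i'$, so $d_\sigma(t_i')\le2d_\sigma(t_i)$. Hence $X_i\subseteq K_i(t_i',2\eta)$. Solve the secant subproblem $P(t',2\eta)$, going to Step 3 if it is infeasible. If $x_i^*\in X_i$ for all $i$, it has a solution $y$ with $\operatorname{gap}(y)\le2n\eta$.

If $\eta=0$, solve the secant subproblem formed by the segments adjacent to a point of $T_i$ nearest $y_i$. Its objective is $f$, and its box is a neighborhood of $y$ in $[\ell,u]$. So $y$ is optimal for (1.1) exactly when it is optimal for this subproblem. Terminate in that case, and otherwise go to Step 3.

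If $\eta>0$, use the interpolants $F_i$ of Lemma A.1, which are $(\delta/13)$-sharp and satisfy $f_i\le F_i\le f_i+6\delta$. Starting from $y$, run their descents with parameter $\delta/13$ for $\delta=\eta,\eta/2,\dots$, ending with the first $\delta$ for which $6n\delta<\eta$. All the subproblems are secant subproblems. By Lemma 2.4, a descent that starts with gap at most $12n\delta$ takes at most $468n+1$ steps, and every completed descent ends with gap at most $6n\delta$. If the first descent exceeds this number of steps, abandon it and go to Step 3. Otherwise all the descents obey the bound, and we go to Step 5 with the final point and $\Delta=6n\delta<\eta$.

As before, Step 3 is reached only if some $x_i^*\notin X_i$. The argument with $\Pi$ gives $O(L)$ iterations, each using $O(n\log n)$ subproblems. ∎

## 5. A Lower Bound

Define a *$k$-segment subproblem* as in Section 1, but allow $k$ linear pieces per variable. The slopes, knots and bounds may be arbitrary real numbers.

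**Theorem 5.1:** For each fixed $k\ge2$ there are $c_k>0$ and $N_k$ with the following property. Let $n\ge3$, $N\ge N_k$ and $T_i=\{0,\dots,N\}$. Suppose a randomized method knows $f$ and accesses $C$ only through at most $Q$ $k$-segment subproblems. If it solves (1.1) with probability at least $2/3$ for every instance and every exact solver, then $Q\ge c_k\,n\log N$.

*Proof:* Let $p=\lfloor(n-1)/2\rfloor$, and group the first $2p$ variables into pairs $\xi_1,\dots,\xi_p$. If a variable other than $x_n$ is left over, fix it at $0$ in $C$. Let $q$ be the separable interpolant of $\|\cdot\|^2/2$ at the integers, so that $0\le q-\|\cdot\|^2/2\le1/4$ on $[0,N]^2$. For a small $w>0$ put

$$f=x_n+\sum_{j=1}^pw^jq(\xi_j),\qquad C=\{x:x_n\ge H(\xi)\}.$$

The function $H$ will encode a word over $M=2(k^2+2k+2)$ symbols.

*Construction.* Let $\beta>0$ be small, depending only on $k$. Let $m$ be the largest integer with $3\beta^{-m}\le N/4$, and put $\rho_d=3\beta^{d-m}$ for $0\le d\le m$. For large $N$ we have $m=\Omega(\log N)$.

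The word has symbols $a_{jd}\in\{1,\dots,M\}$, for $1\le j\le p$ and $1\le d\le m$. We identify $(j,d)$ with its position $s=(j-1)m+d$. Put

$$c_{j0}=(N/2,N/2),\qquad c_{jd}=c_{j,d-1}+3a_{jd}\,\rho_d\,(1,-1),$$

and let $B_{jd}$ be the closed disk of radius $\rho_d$ about $c_{jd}$. For small $\beta$, it lies in the open disk of radius $\rho_{d-1}/2$ about $c_{j,d-1}$. All these disks lie in $[N/4,3N/4]^2$.

Fix a smooth function $\chi$ equal to $1$ on the disk of radius $1/2$ about the origin and to $0$ outside the unit disk. Define

$$V_s(\xi_j)=-2\,(c_{jd}-c_{j,d-1})\cdot(\xi_j-c_{j,d-1})\ \chi\!\left(\frac{\xi_j-c_{j,d-1}}{\rho_{d-1}}\right).$$

Its Hessian has norm $O(M\beta)$, which we make at most $1/2$. For fixed $j$, these Hessians are supported in disjoint annuli.

Put $\omega_s=2+1/(s+1)$. Let $\pi_s(\xi_1,\dots,\xi_{j-1})\in[0,1]$ be a product of smooth radial cutoffs. It equals $1$ if $\|\xi_i-c_{im}\|\le\omega_s$ for all $i<j$, and equals $0$ if $\|\xi_i-c_{im}\|\ge\omega_{s-1}$ for some $i<j$. Writing $j(s')$ for the pair index of position $s'$, set

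$$H_s=1+\sum_{i=1}^p\frac{w^i}{2}\|\xi_i-2c_{i0}\|^2+\sum_{s'\le s}w^{j(s')}\pi_{s'}V_{s'},\qquad H=H_{pm}.$$

Divide block $(i,i')$ of the Hessian of $H_s$ by $w^{(i+i')/2}$. The result differs by $O(w^{1/2})$, uniformly in $\xi$, from a block diagonal matrix with eigenvalues at least $1/2$. There are finitely many words, so one small $w$ makes every $H_s$ strictly convex, with $0<H_s<2$ on the box. In particular $f$ does not depend on the word.

The closed sets

$$U_s=\{\xi:\ \|\xi_i-c_{im}\|\le\omega_s\ \text{ for } i<j,\quad \xi_j\in B_{jd}\}$$

decrease with $s$. Both $U_s$ and $H_s$ depend only on the first $s$ symbols, and

$$H=H_s\ \text{ outside }U_s,\qquad \nabla_{\xi_j}H_s=-w^j(2c_{jd}-\xi_j)\in-w^jB_{jd}\ \text{ on }U_s.\tag{5.1}$$

*The optimum.* We claim that an optimal solution has $\|\xi_j-c_{jm}\|\le1$ for all $j$. Suppose this holds for the pairs before $j$, so that their cutoffs equal $1$ in the terms belonging to pair $j$. Substitute $x_n=H(\xi)$, fix the other pairs, and divide the objective by $w^j$. Up to a constant, the result is the sum of three terms:

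- a smooth function of $\xi_j$ with Hessian at least $\frac32I$ and with gradient zero at $c_{jm}$;
- the interpolation error, which lies in $[0,1/4]$;
- a term of size $O(w)$.

Thus $\frac34\|\xi_j-c_{jm}\|^2\le\frac14+O(w)$, which proves the claim for small $w$. So the optimal $\xi_j$ lies in every $B_{jd}$.

*The solver.* Among the optimal solutions of a subproblem, let the solver return the one with least $H(\xi)$, and then least $x_n$. Call its $\xi$ the *witness*. For an infeasible subproblem, the witness is the minimizer of $H$ over the $\xi$-part of the box. (Boxes excluding $0$ for the leftover variable give no information and may be ignored.) By convexity, a local minimizer in either sense is global. Hence, by (5.1), if the witness for $H_s$ lies outside $U_s$, the answer for $H$ equals the answer for $H_s$.

Fix a subproblem and the first $s-1$ symbols. Call a value of symbol $s$ *bad* if the witness for the resulting $H_s$ lies in $U_s$. For a bad value there are two possibilities.

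First, a coordinate of $\xi_j$ may be a knot or bound of the subproblem. Then $B_{jd}$ meets one of at most $2k+2$ fixed lines parallel to the axes.

Otherwise $\xi_j$ is interior to its bounds, and the objective is locally affine in $\xi_j$, with one of at most $k^2$ gradients $\gamma$. By (5.1), $\nabla_{\xi_j}H_s\ne0$, so the witness is not that of an infeasible subproblem. Moreover $\gamma$ is a nonzero multiple of $\nabla_{\xi_j}H_s$, since otherwise a small move of $\xi_j$ would lower $H_s$ while preserving feasibility and the objective. By (5.1), $B_{jd}$ meets the line spanned by $\gamma$.

In both cases the line has a unit normal $\nu$ with $|\nu\cdot(1,-1)|\ge1$. In the second case this is because it joins the origin to a point of the positive quadrant. The $M$ possible centers $c_{jd}$ are thus at least $3\rho_d$ apart in the direction $\nu$, and the line meets at most one of the $M$ disks. So at most $M/2$ values are bad.

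*The count.* Choose the word uniformly at random. At each subproblem, reveal new symbols in order until one is not bad or the word is exhausted. The revealed symbols determine the answer, and the expected number revealed per subproblem is at most $2$. The whole word is therefore revealed with probability at most $2Q/(pm)$.

If a symbol remains hidden, the first hidden symbol is uniformly distributed, and its $M$ possible disks are disjoint. The output is then optimal with probability at most $1/M$. Hence $2/3\le2Q/(pm)+1/M$, which gives $Q\ge pm/4$. ∎

## 6. Computational Aspects

Algorithm 2 need not tabulate $f$ on the full grid. Suppose that the $j$th point of $T_i$ and the value of $f_i$ there can be obtained in one operation, and that real arithmetic is exact.

The intervals $K_i$, the sublevel sets, and each piece of $M_\delta$ can be found by binary search. By Lemma 3.1(d), each $M_\delta$ used has $n^{O(1)}$ pieces. The center defined in Appendix B requires counting the points of $T_i$ in $O(n)$ intervals. The weights of each variable are constant on $O(L)$ runs of cells.

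For Step 1, consider each of the $O(n^3)$ triples $(i,a_i,b_i)$. The least admissible $\eta$ for that triple is $0$ if $X_i$ is a point. Otherwise it is $\min_t\max\{d_\sigma(t),d_{\sigma'}(t)\}$, where $\sigma$ and $\sigma'$ are the first and last segments in the closure of $X_i$. This minimum is attained where the affine extensions of $f_i$ from $\sigma$ and $\sigma'$ cross, and is $0$ if they coincide. A trimming exists at level $\eta$ exactly when the least admissible values of $a_i+b_i$ sum to at most $4n$.

The work outside the subproblems is therefore polynomial in $L$. This counts arithmetic operations; no bound on bit lengths is asserted.

## 7. Conclusions

With an exact subproblem solver, finite termination in two-segment separable programming can be strengthened to a bound of $O(L\log n)$ subproblems that is independent of all numerical data. For integer breakpoints $0,\dots,N$, with $n\ge3$ and $N$ large, the optimal number of subproblems over general convex sets lies between $\Omega(n\log N)$ and $O(n\log n\log N)$. It remains open whether the factor $\log n$ can be removed, and whether secant subproblems alone can achieve a bound nearly linear in $L$.

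## Appendix A. The Piecewise-Linear Approximations

*Proof of Lemma 3.1:* Set $M_\delta=\kappa$ on $Z$. We extend it to the right; the left side is symmetric. Suppose it is defined up to a point $e$ before the end of $D_i$, with $M_\delta(e)-\varphi(e)\in\{0,\delta\}$. This holds at the start.

Take the line of greatest slope through $(e,M_\delta(e))$ that stays at or below $\varphi+2\delta$ to the right of $e$. It touches $\varphi+2\delta$ at some $p>e$. Follow it past $p$ until it first meets $\varphi+\delta$, or until $D_i$ ends. In the former case call the piece *complete*. Then repeat.

On each such piece $M_\delta-\varphi$ is concave, nonnegative at both ends, and at most $2\delta$. On $Z$ it lies in $[0,\theta]$. This proves (a).

On a complete piece, $M_\delta-\varphi$ is at most $\delta$ at the ends and equals $2\delta$ at $p$. So $\varphi(p)$ is at least $\delta$ below the chord of $\varphi$, and $\varphi$ varies by at least $\delta$ on the piece. This is impossible if $\delta>\Lambda$. In general the total variation of $\varphi$ is at most $2\Lambda$, so there are at most $2\Lambda/\delta$ complete pieces. This proves (d).

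Next let $e$ join two pieces with touching points $p<e<p'$, and let $s$ be a subgradient of $\varphi$ at $e$. Since $M_\delta(e)\le\varphi(e)+\delta$, the left slope is at most $s-\delta/(e-p)$, and the right slope is at least $s+\delta/(p'-e)$. This gives convexity and sharpness at $e$.

If $e$ is the right end of an interval anchor, the left slope is $0$. The right slope is at least $2\delta/(p'-e)$, because $\varphi(p')\ge\theta$. The outer piece is shorter than $Z$, so sharpness again follows. This proves (b).

Finally, on the first piece of $M_{2\delta}$ to the right of $Z$, let $t_0$ be the first point at which $M_{2\delta}=\varphi+2\delta$. From $t_0$ onward, concavity of $M_{2\delta}-\varphi$ on each piece gives $M_{2\delta}\ge\varphi+2\delta\ge M_\delta$. Between $Z$ and $t_0$, the function $M_{2\delta}$ is affine and is at least the convex function $M_\delta$ at both ends. This proves (c). ∎

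**Lemma A.1:** For every $\delta>0$ there is a subset of $T_i$, containing $\ell_i$ and $u_i$, on which the interpolant $F_i$ of $f_i$ is $(\delta/13)$-sharp and satisfies $f_i\le F_i\le f_i+6\delta$.

*Proof:* Choose the subset to minimize $\sum(E^2+\delta^2)$, where the sum runs over the intervals between consecutive chosen points and $E$ is the largest interpolation error on the interval.

Consider an interval with $E>0$. The error is concave on it and attains $E$ at a point of $T_i$. Add that point. On each side of it, for each of the levels $E/4$, $E/2$ and $3E/4$, add the ends of a segment on which the error crosses that level. This adds at most $13$ points. At most eight of the new intervals have nonzero error, and each such error is at most $E/4$. Minimality gives $E^2\le E^2/2+13\delta^2$, so $E\le6\delta$.

Now let an interior chosen point lie at depth $h$ below the chord joining its neighbors, and let $E$ be the larger of the two adjacent errors. Deleting the point gives an interval with error at most $E+h$. Minimality gives $(E+h)^2\ge E^2+\delta^2$. Hence $h(12\delta+h)\ge\delta^2$, and so $h\ge\delta/13$. If $s$ is the increase in slope and $l,l'$ are the adjacent lengths, then $h=s\,ll'/(l+l')\le s\min\{l,l'\}$. ∎

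## Appendix B. The Choice of Centers

*Proof of Lemma 3.2:* Intervals of length zero contribute nothing. For $|I|>0$, divide $I$ into $2^k$ equal closed parts. Let $N_k(t)$ be the union of the leftmost part containing $t$ and its neighbors. It contains every point of $I$ within $2^{-k}|I|$ of $t$, and lies within $2^{1-k}|I|$ of $t$.

Call $t\in T_i\cap I$ *dense* if

$$|T_i\cap N_k(t)|\ge2^{-k/2}\,|T_i\cap I|\qquad\text{for all }k\ge1\text{ with }2^k<2n.$$

If no point is dense, let $z(I)$ be the midpoint. Otherwise take the largest dense point if it lies in the right half of $I$, and the smallest dense point if it does not. Every dense $t$ then lies on the longer side of $z(I)$, so

$$\psi_{I,z(I)}(t)\le2|t-z(I)|/|I|.\tag{B.1}$$

Extend the given sequence by $I_j=\{t\}$ for $j>m$. Put $\nu_j=|T_i\cap I_j|\ge1$, and let $\psi_j\le1$ be the $j$th term of the sum.

If $t$ is not dense in $I_j$, take a $k$ for which density fails. Since $I_{j+k}\subseteq N_k(t)$, we have $\nu_{j+k}<2^{-k/2}\nu_j$. Cover all such indices, from left to right, by disjoint blocks $\{j,\dots,j+k-1\}$, each beginning at the first such index not yet covered. Across a block, $\log_2\nu$ falls by at least $k/2$. So there are at most $2\log_2|T_i|$ such indices.

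If $t$ is dense in $I_j$, put $d=|t-z(I_j)|/|I_j|$. If $d\le4/n$, then $\psi_j\le8/n$ by (B.1). Otherwise choose $k$ with $4\cdot2^{-k}<d\le8\cdot2^{-k}$, so that $k\ge3$ and $2^k<2n$. The set $N_k(z(I_j))$ is disjoint from $I_{j+k}$ and contains at least $2^{-k/2}\nu_j$ points of $T_i$. Hence $\ln(\nu_j/\nu_{j+k})\ge2^{-k/2}$, and

$$\psi_j\le16\cdot2^{-k}\le16\cdot2^{-k/2}\ln(\nu_j/\nu_{j+k}).$$

For fixed $k$ we have $\sum_j\ln(\nu_j/\nu_{j+k})\le k\ln|T_i|$. Since $\sum_kk\,2^{-k/2}$ converges, these terms total $O(\log|T_i|)$. ∎

## References

1. S. Chubanov, "A Polynomial-Time Descent Method for Separable Convex Optimization Problems with Linear Constraints", *SIAM J. Optim.*, 26 (2016), pp. 856–889.
2. K. L. Clarkson, "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small", *J. ACM*, 42 (1995), pp. 488–499.
3. S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable Non-Smooth Convex Optimization with Nearly-Linear Gradient Oracle Complexity", arXiv:2208.03811, 2022.
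4. D. S. Hochbaum and J. G. Shanthikumar, "Convex Separable Optimization Is Not Much Harder than Linear Optimization", *J. ACM*, 37 (1990), pp. 843–862.
5. C. Y. Kao and R. R. Meyer, "Secant Approximation Methods for Convex Optimization", *Math. Prog. Study*, 14 (1981), pp. 143–162.
6. A. V. Karzanov and S. T. McCormick, "Polynomial Methods for Separable Convex Optimization in Unimodular Linear Spaces with Applications", *SIAM J. Comput.*, 26 (1997), pp. 1245–1275.
7. N. Littlestone, "Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm", *Machine Learning*, 2 (1988), pp. 285–318.
8. R. R. Meyer, "Two-Segment Separable Programming", *Man. Sci.*, 25 (1979), pp. 385–395. Theorem numbers follow Computer Sciences Technical Report 320, University of Wisconsin–Madison, 1978.
9. R. R. Meyer, "Computational Aspects of Two-Segment Separable Programming", *Math. Prog.*, 26 (1983), pp. 21–39.
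10. M. Minoux, "Solving Integer Minimum Cost Flows with Separable Convex Cost Objective Polynomially", *Math. Prog. Study*, 26 (1986), pp. 237–239.
11. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
12. R. T. Rockafellar, *Network Flows and Monotropic Optimization*, Wiley, 1984.
13. É. Tardos, "A Strongly Polynomial Algorithm to Solve Combinatorial Linear Programs", *Oper. Res.*, 34 (1986), pp. 250–256.
14. L. A. Végh, "A Strongly Polynomial Algorithm for a Class of Minimum-Cost Flow Problems with Separable Convex Objectives", *SIAM J. Comput.*, 45 (2016), pp. 1729–1761.
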